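\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\numberwithin{equation}{section} \numberwithin{theorem}{section}

\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\bZ{\mathbb{Z}}
\newcommand\bT{\mathbb{T}}
\newcommand\cH{\mathcal{H}}
\newcommand\cK{\mathcal{K}}
\newcommand\cR{\mathcal{R}}
\newcommand\cT{\mathcal{T}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\one{\mathbf{1}}
\newcommand\HS{\mathrm{HS}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Speed and Damping from a Few Fourier Modes]
{Estimating Speed and Damping in a Heterogeneous Stochastic Wave Equation
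from a Few Fourier Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62F12; Secondary 60H15, 60G30, 35S05}
\keywords{Asymptotic sufficiency, Fisher information, Semiclassical analysis,
Stochastic hyperbolic equations}

\begin{abstract}
Speed and damping in a stochastic wave equation are estimated, on a fixed time
interval, from spatial Fourier coefficients of frequency at most $N$. When the
speed is not constant, almost all of these coefficients are shown to be
redundant. For a one-dimensional medium described by trigonometric polynomials,
a fixed number of them gives the rates $N^{3/2}$ and $N^{1/2}$, and any number
tending to infinity gives full efficiency. In dimension $d$ the critical number
is $N^{d-1}$ rather than $N^d$. The limiting Fisher information is computed as
an integral over rays.
\end{abstract}

\maketitle

\section{Introduction}

The equation under study is
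\begin{equation}\label{SWE}
\frac{\partial^2u}{\partial t^2}=\dv(a\nabla u)-2b\,\frac{\partial u}{\partial t}
+\dot W(t),\quad 0<t<T,\ \ x\in\bT^d=(\bR/2\pi\bZ)^d,
\end{equation}
where $\dot W$ is space-time white noise and the medium is initially at rest.
The coefficients are
$$
a=a_0+\sum_{i=1}^n\alpha_ia_i,\qquad b=b_0+\sum_{j=1}^{n'}\beta_jb_j,
$$
with known smooth real functions $a_i,b_j$. Each of the families
$a_1,\dots,a_n$ and $b_1,\dots,b_{n'}$ is linearly independent. The unknown
$\theta=(\alpha,\beta)$ is an interior point of a known compact set $\Theta$ on
which $a>0$. Let $u_k(t)$, $k\in\bZ^d$, be the Fourier coefficients, or modes, of
the solution. We ask how many of the modes with $|k|\le N$ must be recorded on
$[0,T]$ to estimate $\theta$ as accurately as from all of them, when $T$ is
fixed and $N\to\infty$.

For a string with constant coefficients, Liu and Lototsky \cite{LL1} obtained
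from the first $N$ modes the rate $N^{3/2}$ for the speed and $N^{1/2}$ for the
damping; general diagonalizable equations are treated in \cite{LL2}. As in the
parabolic theory of Huebner and Rozovskii \cite{HR}, the modes are then
independent and their information adds up. Full efficiency requires a proportion
of the modes tending to one, and a bounded number of modes gives no consistent
estimator of the damping. The projection estimators for non-commuting parabolic
operators \cite{LR} also use all the modes; see the survey \cite{C}. Results on
local measurements at resolution $1/N$ follow the same count. Ziebell \cite{Zi}
estimates a variable speed from one location at rate $N$. Tiepner and Ziebell
\cite{TZ} estimate constant speed and damping from $m$ locations at rates
$m^{1/2}N$ and $m^{1/2}$, and so reach the spectral rates with $m\asymp N^d$.
Jan\'ak \cite{Ja} uses a fixed window, but lets $T\to\infty$.

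We show that this count changes as soon as the medium is heterogeneous, in the
sense that
\begin{equation}\label{het}
\nabla a\ne0\quad\text{almost everywhere.}
\end{equation}
For a trigonometric polynomial, \eqref{het} only says that $a$ is not constant.
Call the model {\em polynomial} if all $a_i,b_j$ are trigonometric polynomials.
Let $D_N$ be the diagonal matrix that multiplies $\alpha$ by $N^{d/2+1}$ and
$\beta$ by $N^{d/2}$.

\begin{theorem}\label{th:main}
Assume \eqref{het}. The observation of all modes $|k|\le N$ is locally
asymptotically normal, with normalizing matrix $D_N$ and positive definite
information matrix $I_*$. Subsets of these modes have the following properties.
\begin{enumerate}
\item[(a)] If the model is polynomial and $\varepsilon\in(0,1)$, there are a
constant $M$ and an estimator using at most $MN^{d-1}$ modes such that
$$
D_N(\hat\theta_N-\theta)\to\mathcal N(0,I^{-1})\ \text{ in distribution},
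\qquad I\ge(1-\varepsilon)I_*.
$$
The same modes serve all $\theta$ in any given compact set on which \eqref{het}
holds.
\item[(b)] Let $M_N\to\infty$ arbitrarily slowly if the model is polynomial, and
let $M_N=N^\varepsilon$ otherwise. There are sets of at most $M_NN^{d-1}$ modes,
independent of $\theta$, for which the same convergence holds with $I=I_*$.
These modes also determine the others: with $v_k=u_k'$,
\begin{equation}\label{reconstr}
\sum_{|k|\le N}\int_0^T\bE\big|v_k-\bE(v_k\mid\text{\rm data})\big|^2dt
=o\Big(\sum_{|k|\le N}\int_0^T\bE|v_k|^2dt\Big).
\end{equation}
\item[(c)] For every choice of $o(N^{d-1})$ modes and every vector $h$, the total
variation distance between the laws of the data at $\theta$ and at
$\theta+D_N^{-1}h$ tends to zero.
\end{enumerate}
\end{theorem}

By the convolution theorem \cite[Chapter 8]{vdV}, $I_*^{-1}$ is the smallest
asymptotic covariance of a regular estimator based on all the modes. By (c), the
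order $N^{d-1}$ cannot be lowered. For the two-parameter problem of \cite{LL1}
the result takes the following form.

\begin{theorem}\label{th:string}
Let $a_1$ be a positive non-constant cosine polynomial of degree $L$, and let
$$
u_{tt}=\theta_1(a_1u_x)_x+\theta_2u_t+\dot W,\quad 0<t<T,\ \ 0<x<\pi,
$$
with zero initial and boundary values. There is an estimator of
$(\theta_1,\theta_2)$, based only on the sine coefficients $u_{N-2L},\dots,u_N$,
that is asymptotically normal with rates $N^{3/2}$ and $N^{1/2}$.
\end{theorem}

Thus, for $a_1=1+q\cos x$ with $0<|q|<1$, three coefficients give the rates that
require a positive proportion of the first $N$ when $q=0$.

The reason is that, under \eqref{het}, the spatial frequency of a wave packet
changes as the packet travels. A shell of modes of bounded thickness is crossed
by about $N^d$ packets, and we prove that it records the amplitude and phase of
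each one at the moment of crossing. Reading observability from rays is an idea
of control theory \cite{RT,BLR}, and an exchange of sensors for bandwidth is known
in time-reversal acoustics \cite{DF}. Comparing the laws of non-commuting
equations through Hilbert--Schmidt norms of solution operators is also the
approach of Pasemann and Rei\ss\ \cite{PR}, who obtain lower bounds on rates. The
main new step here is Lemma \ref{lem:proj}, which identifies the high-frequency
limit of conditioning on the observed modes.

Section 2 describes the solution at high frequencies. Section 3 computes the
information in a set of shells. The estimator is constructed, and both theorems
are proved, in Section 4. The standard facts we use are stated in the Appendix
as Theorems A and B.

We write $(\cdot,\cdot)$ for the pairing in $L_2(\bT^d)$ and $\|\cdot\|_l$ for the
norm of the Sobolev space $H^l$. The operator and Hilbert--Schmidt norms are
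$\|\cdot\|$ and $\|\cdot\|_\HS$. Put $\Lambda=(-\Delta)^{1/2}$, and let $\Pi_\mu$
be the projection on the modes $|k|\le\mu$. For a matrix $I$, $I[s]=s^\top Is$.
Constants $c,C>0$ do not depend on $N$, and $N$ is large. A sequence of operators
is {\em negligible} if its norm from $H^{-l}$ to $H^l$ is $O(N^{-l})$ for every
$l$. For an operator with a kernel $X(t,t')$ in time, this is required of the
kernel, uniformly in $t,t'$.

\section{Stochastic Wave Equation}

Put
$$
A=-\dv(a\nabla),\quad B=(1+A)^{1/2},\quad P=\partial_t^2+2b\partial_t+A,\quad
P^*=\partial_t^2-2b\partial_t+A.
$$
By the energy inequality, if $Py=0$ and $l\in\bR$, then
$\|y(t)\|_{l+1}+\|y'(t)\|_l$ stays comparable to its initial value on $[0,T]$.
Let $S(t)f$ be the solution with $y(0)=0$, $y'(0)=f$; the operator $S(t)$ is
symmetric. The solution of \eqref{SWE} is the Gaussian process
$$
(u(t),f)=\int_0^t\big(S(t-t')f,dW(t')\big),\qquad f\in C^\infty(\bT^d),
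$$
and we write $v=\partial_tu$.

On $\cH=L_2((0,T)\times\bT^d)$, let $G$ be the operator with kernel
$S(t-t')\one_{t'<t}$. It inverts $P$ with zero Cauchy data at $0$, and $G^*$
inverts $P^*$ with zero Cauchy data at $T$. Moreover,
$\int_0^T(u,f)\,dt=\dot W(G^*f)$ for $f\in\cH$.

\begin{lemma}\label{lem:freq}
If $\rho_0$ is large, then $\Pi_{2N}S(t)(1-\Pi_{\rho_0N})$ and
$\Pi_{2N}S'(t)(1-\Pi_{\rho_0N})$ are negligible.
\end{lemma}

\begin{proof}
Take $\psi_0,\psi_1,\ldots\in C_c^\infty((-2c_0,2c_0))$ with $\psi_0=1$ on
$[-c_0,c_0]$ and $\psi_{j+1}=1$ near $\supp\psi_j$. Put $\Psi_j=\psi_j(B/N)$. If
$c_0$ and then $\rho_0$ are large, $\Pi_{2N}(1-\Psi_0)$ and
$\Psi_j(1-\Pi_{\rho_0N})$ are negligible by Theorem A.

Let $y=S(t)(1-\Pi_{\rho_0N})f$ with $\|f\|_{-l}\le1$. Then
$P\Psi_jy=2[b,\Psi_j]y'$, where $\|[b,\Psi_j]\|\le C_j/N$ and
$[b,\Psi_j](1-\Psi_{j+1})$ is negligible. Hence
$E_j=\sup_t(\|\Psi_jy\|_1+\|\Psi_jy'\|_0)$ satisfies
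$E_j\le C_jN^{-1}E_{j+1}+O(N^{-\infty})$. Since $E_j\le C_jN^l$, iteration gives
$E_0=O(N^{-\infty})$.
\end{proof}

Let $\cZ=\bT^d\times(\bR^d\setminus\{0\})$. A {\em ray} is a trajectory
$\Phi_tz=(x(t),\xi(t))$, $z\in\cZ$, of the Hamiltonian
$p(x,\xi)=\sqrt{a(x)}\,|\xi|$. Along a ray we write $b(t)=b(x(t))$ and
\begin{equation}\label{raydef}
r(t)=|\xi(t)|,\quad \omega(t)=\exp\int_0^tb,\quad m(t)=\int_0^t\omega^2,\quad
f_\tau(t)=\frac{\omega(t)}{\omega(\tau)}\,\one_{t<\tau}.
\end{equation}
The dependence on $z$ is usually suppressed.

For $q\in C_c^\infty(\cZ)$, define $\Op(q)e^{ik\cdot x}=q(x,k/N)e^{ik\cdot x}$. A
{\em test symbol} is a function $\kappa\in C_c^\infty([0,T]^2\times\cZ)$. It
defines an operator $\cT(\kappa)$ on the complexification of $\cH$, with kernel
$$
\cT(\kappa)(t,t')=e^{-itB}\Op\big(\kappa(t,t',\cdot)\big)e^{it'B}.
$$
For fixed $z$, we view $\kappa$ as an integral operator on $L_2(0,T)$, and take
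products and adjoints of symbols in this sense. The norm of
$L_2([0,T]^2\times\cZ)$ is written $\|\kappa\|_{L_2}$. Put
$|Y|_N=(2\pi/N)^{d/2}\|Y\|_\HS$.

\begin{definition}
Let $\kappa\in L_2([0,T]^2\times\cZ)$ and let $Y=Y_N$ be a sequence of operators.
We write $Y\approx\kappa$ if $\limsup_N|Y-\cT(\kappa')|_N\to0$ as the test symbol
$\kappa'$ tends to $\kappa$ in $L_2$. A sequence of real operators $X$ {\em has
symbol} $\kappa$ if $X=Y+\bar Y$ with $Y\approx\kappa$.
\end{definition}

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item If $Y\approx\kappa$, then $|Y|_N\to\|\kappa\|_{L_2}$ and
$Y^*\approx\kappa^*$. If $X$ has symbol $\kappa$, then
$|X|_N^2\to2\|\kappa\|_{L_2}^2$.
\item Let $X,X'$ have symbols $\kappa,\kappa'$. If $\|X\|$ is bounded in $N$ and
the operator norm of $\kappa$ is bounded in $z$, then $XX'$ has symbol
$\kappa\kappa'$.
\item For a test symbol $\kappa$, the operators $PB^{-1}\cT(\kappa)$ are uniformly
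bounded, and
$$
\tfrac i2PB^{-1}\cT(\kappa)\approx(\partial_t+b)\kappa,\qquad
B^{-1}P^*\cT(\kappa)\approx2i(-\partial_t+b)\kappa .
$$
\item Let $\chi$ project on a set of modes for which $|k|/N$ stays at a positive
distance from the values of $r(t)$ on the support of a test symbol $\kappa$. Then
$\chi B^j\cT(\kappa)$, $j\in\bZ$, and its $t$-derivatives are negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
For test symbols, Theorem A gives $|\cT(\kappa)|_N\to\|\kappa\|_{L_2}$,
$\cT(\kappa)^*\approx\kappa^*$ and $\cT(\kappa)\cT(\kappa')\approx\kappa\kappa'$.
The Hilbert--Schmidt product of $\cT(\kappa)$ with $\overline{\cT(\kappa')}$ is a
time integral containing $e^{-2itB}$, and the kernel of
$\cT(\kappa)\overline{\cT(\kappa')}$ is one containing $e^{2itB}$. An integration
by parts in that variable puts $B^{-1}$ next to $\Op(\kappa)$ and gains a factor
$1/N$. This proves (1) and (2) for test symbols. The general case follows by
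approximation; in (2), approximate $\kappa'$ first and then $\kappa$.

For (3), use the identities
\begin{align*}
\partial_t\cT(\kappa)&=-iB\cT(\kappa)+\cT(\partial_t\kappa),\\
(\partial_t^2+A)\cT(\kappa)&=-2iB\cT(\partial_t\kappa)
+\cT(\partial_t^2\kappa-\kappa).
\end{align*}
By Theorem A, both $b\cT(\kappa)$ and $B^{-1}bB\cT(\kappa)$ are
$\approx b(t)\kappa$, and each remaining factor $B^{-1}$ contributes $O(1/N)$.

For (4), up to a negligible operator, $B^je^{-itB}\Op(\kappa)e^{itB}$ is $\Op$ of
a symbol supported in $\Phi_t(\supp\kappa(t,t',\cdot))$. The Fourier coefficients
in $x$ of that symbol decay rapidly, which gives the claim.
\end{proof}

Next we perturb the parameter. For $s=(s_1,s_2)\in\bR^n\times\bR^{n'}$, put
$$
\theta_s=(\alpha+s_1/N,\ \beta+s_2),\qquad \dot a_s=\sum_is_{1i}a_i,\qquad
\dot b_s=\sum_js_{2j}b_j.
$$
At $\theta_s$ the operator $P$ becomes $P+\dot P_s$, where
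$\dot P_s=N^{-1}\dot A_s+2\dot b_s\partial_t$ and $\dot A_s=-\dv(\dot a_s\nabla)$.
The corresponding solution operators $G_s$ satisfy
\begin{equation}\label{resolv}
G_s-G_{s'}=-G_{s'}\dot P_{s-s'}G_s,\qquad G_0=G.
\end{equation}
Define
\begin{gather*}
\gamma_s(x,\xi)=\dot b_s(x)+\frac{i\,\dot a_s(x)|\xi|}{2\sqrt{a(x)}},\qquad
\gamma_s(t)=\gamma_s(\Phi_tz),\\
\kappa_{s,s'}(t,t')=\gamma_s(t)\exp\Big(-\int_{t'}^t(b+\gamma_{s'})\Big)\one_{t'<t}.
\end{gather*}

\begin{lemma}\label{lem:symb}
For $\rho>0$, the operator $\Pi_{\rho N}\dot P_sG_{s'}$ has symbol
$\one_{r(t)\le\rho}\,\kappa_{s,s'}$. Here $\dot a_s,\dot b_s$ may be any smooth real
functions.
\end{lemma}

\begin{proof}
Mark by a tilde the objects at $\theta_{s'}$, and put
$E(t)=e^{-t(i\tilde B+\tilde b)}$. For real $f$ with $\|f\|_0\le1$, let
$y=\tilde S(t)f$ and $w=y'-i\tilde By$. Then
$$
w'=-(i\tilde B+\tilde b)w-\tilde b\bar w+y,\qquad w(0)=f.
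$$
The function $w_1=w+(2i)^{-1}\tilde b\tilde B^{-1}\bar w$ satisfies
$w_1'=-(i\tilde B+\tilde b)w_1$ up to a term bounded in $H^1$, because
$\tilde B\tilde b\tilde B^{-1}-\tilde b$ has order $-1$. Therefore
$\|w(t)-E(t)f\|_1\le C$.

Now $\dot P_sy=2\operatorname{Re}(\Gamma w)$ with
$\Gamma=\dot b_s+\frac i{2N}\dot A_s\tilde B^{-1}$, and $\Pi_{\rho N}\Gamma$ is
uniformly bounded on $L_2$ and on $H^1$. Replacing $w$ by $E(t)f$ thus changes the
kernel of $\Pi_{\rho N}\dot P_sG_{s'}$ by an operator whose squared
Hilbert--Schmidt norm is at most $C\sum_{|k|\le\rho N}(1+|k|)^{-2}=o(N^d)$.

It remains to treat the kernel $\Pi_{\rho N}\Gamma E(t-t')\one_{t'<t}$. With an
arbitrarily small error in $|\cdot|_N$, replace $\Pi_{\rho N}$ by $\psi(\Lambda/N)$,
where $\psi\in C_c^\infty((0,\rho))$. Then replace $\psi(\Lambda/N)\Gamma$ by
$\Op(q)$, where $q=\psi(|\xi|)\gamma_s$. Put
$q_\tau=(q\circ\Phi_t)\exp(-\int_\tau^t(b+\gamma_{s'}))$ and consider
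$$
e^{-itB}\Op(q_\tau)e^{i\tau B}E(\tau-t'),\qquad t'\le\tau\le t.
$$
Its $\tau$-derivative is
$$
e^{-itB}\Big(\Op(\partial_\tau q_\tau)e^{i\tau B}
-\Op(q_\tau)e^{i\tau B}\big(\tilde b+i(\tilde B-B)\big)\Big)E(\tau-t').
$$
The operators $N(\tilde B-B)$ form a bounded family of order one, with principal
symbol $\operatorname{Im}\gamma_{s'}+O(|\xi|/N)$. So the leading symbols cancel,
and by Theorem A the derivative has Hilbert--Schmidt norm $O(N^{d/2-1})$.
Comparing $\tau=t$ with $\tau=t'$ gives
$\Op(q)E(t-t')=e^{-itB}\Op(q_{t'})e^{it'B}$, with an error of the same size.
Approximating $\one_{t'<t}$ by smooth functions completes the proof.
\end{proof}

\section{Computing the Information}

Let $K_N=-K_N$ be any subset of $\{|k|\le N\}$, and let $\Pi$ be the projection on
these modes. The data are $\Pi u(t)$, $0\le t\le T$; in general they do not
satisfy a closed equation. Let $V\subset\cH$ be the closure of the range of
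$G^*\Pi$, and let $Q$ be the orthogonal projection on $V$. Observing the data
amounts to observing $\dot W$ on $V$. We have
\begin{equation}\label{key}
QG^*\Pi=G^*\Pi,\qquad\quad QPy=QP\Pi y\ \ \text{ if }y(0)=y'(0)=0.
\end{equation}
The second identity holds because $\Pi GP(1-\Pi)y=0$ and $\ker\Pi G=V^\perp$. Put
\begin{align*}
R_s&=-Q\dot P_sG_s,& \Sigma_s&=(Q+R_s)(Q+R_s)^*,\\
\dot R_s&=-Q\dot P_sG,& \dot\Sigma_s&=\dot R_sQ+Q\dot R_s^*,
\end{align*}
and define the normalized information by
$I_N[s]=\frac12N^{-d}\|\dot\Sigma_s\|_\HS^2$.

\begin{lemma}\label{lem:lik}
The laws of the data are mutually equivalent. Let $\ell_N(s)$ be the
log-likelihood ratio of $\theta_s$ to $\theta$. For $s,s'$ in a bounded set,
$|Q(1-\Pi_{\rho_0N})\dot P_sG_{s'}|_N\to0$, and
\begin{equation}\label{bounds}
\begin{gathered}
\|R_s\|+\|\dot R_s\|\le C|s|,\qquad |\Sigma_s-\Sigma_{s'}|_N\le C|s-s'|,\\
|\Sigma_s-Q-\dot\Sigma_s|_N\le C|s|^2.
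\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{LAN}
\ell_N(s)=N^{d/2}s\cdot Z_N+e_N(s)-\cK_N(s),
\end{equation}
where $(\bE|e_N(s)|^j)^{1/j}\le C_jN^{d/2}|s|^2$ for every $j$, and the
Kullback--Leibler divergence $\cK_N$ satisfies
\begin{equation}\label{KL}
\cK_N(s)=\tfrac12N^d\big(I_N[s]+O(|s|^3)\big),\qquad
\cK_N(s)\ge c\|\Sigma_s-Q\|_\HS^2.
\end{equation}
If $I_N\to I$, then $Z_N\to\mathcal N(0,I)$ in distribution.
\end{lemma}

\begin{proof}
By \eqref{key},
$$
Q=QP\Pi G=Q\big(\Pi+[A,\Pi]G+2[b,\Pi]\partial_tG\big).
$$
The operators $[A,\Pi](1-\Pi_{2N})$ and $[b,\Pi](1-\Pi_{2N})$ are negligible,
since $a$ and $b$ are smooth. With $\Lambda_N=1+\Lambda/N$, Lemma \ref{lem:freq}
gives, for every integer $l\ge0$,
$$
\|Q(1-\Pi_{\rho_0N})\Lambda_N^l\|=O(N^{-\infty}),\qquad\|Q\Lambda_N^l\|\le C_l.
$$
The kernel of $\Lambda_N^{-l-1}\dot P_sG_{s'}\Lambda_N^l$ has norm at most
$C_l|s|$. To see this, apply the energy inequality to the adjoint and use
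$\|\Lambda_N^lf\|_0\asymp\sum_{j\le l}N^{-j}\|f\|_j$. Also
$\|\Lambda_N^{-d}\|_\HS\le CN^{d/2}$ on $L_2(\bT^d)$. Hence the product of $Q$ with
one or two factors of the form $\dot P_sG_{s'}$ is bounded, in both $\|\cdot\|$ and
$|\cdot|_N$, by $C$ times the product of the corresponding $|s|$. Together with
\eqref{resolv}, these estimates prove \eqref{bounds} and the limit preceding it.

Define a process on the range of $G^*\Pi$ by
$\eta(G^*\Pi f)=\int_0^T(\Pi u,f)\,dt$. It is a re-indexing of the data. Since
$G_s=G(1-\dot P_sG_s)$, its covariance under $\theta_s$ is $\Sigma_s$. The bound
$\Sigma_s\le CQ$ says that $\|G_s^*\Pi f\|^2\le C\|G^*\Pi f\|^2$ for all $f$. The
constants are locally uniform in $\theta$, so exchanging $\theta$ and $\theta_s$
gives $\Sigma_s\ge cQ$. By Theorem B the two laws are equivalent and, as operators
on $V$,
$$
\ell_N(s)=\tfrac12J(1-\Sigma_s^{-1})-\cK_N(s),\qquad
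\cK_N(s)=\tfrac12\tr(\log\Sigma_s+\Sigma_s^{-1}-1).
$$
Any two points of $\Theta$ are joined by finitely many such steps along a segment,
so all the laws are equivalent.

Set $N^{d/2}s\cdot Z_N=\frac12J(\dot\Sigma_s)$. The statements about $e_N$ and
$Z_N$ follow from \eqref{bounds} and Theorem B. Finally, $\log x+x^{-1}-1$ equals
$\frac12(x-1)^2+O(|x-1|^3)$ on $[c,C]$ and is bounded below there by a multiple of
$(x-1)^2$. This gives \eqref{KL}.
\end{proof}

With $s=N^{-d/2}h$, the lemma gives local asymptotic normality whenever $I_N$
converges. We now compute the limit for unions of shells.

\begin{definition}\label{def:design}
A {\em shell design with limit} $F\subset[0,1]$ is a sequence
$$
K_N=\{k\in\bZ^d:\operatorname{dist}(|k|,\cR_N)\le L_N\},
$$
where $L_N=o(N)$ is a positive integer, $\cR_N\subset\{1,\dots,N-L_N\}$, and
$\cR_N/N$ converges to the closed set $F$ in the Hausdorff metric. In addition,
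either $L_N\ge N^\varepsilon$ for some $\varepsilon>0$, or the model is polynomial
and its frequencies have length at most $L_N$.
\end{definition}

Such a design has at most $C\,\#\cR_N\,L_NN^{d-1}$ modes. The full set
$\{|k|\le N\}$ is a shell design with limit $[0,1]$.

Let $O_z=\{t\in[0,T]:r(t)\in F\}$ be the set of times at which the ray is seen.
The components $(\sigma,\tau)$ of $(0,\max O_z)\setminus O_z$ are its {\em gaps}.
Put $\mathcal I_z=0$ if $O_z$ is empty, and otherwise
\begin{equation}\label{Iz}
\begin{split}
\mathcal I_z[s]={}&2\int_{O_z}|\gamma_s|^2\,\frac m{m'}\,dt
+\sum_{(\sigma,\tau)}\frac{2m(\sigma)}{m(\tau)-m(\sigma)}
\Big|\int_\sigma^\tau\gamma_s\,dt\Big|^2\\
&+4\sum_{(\sigma,\tau)}\Big(\int_\sigma^\tau
\frac{m(t)-m(\sigma)}{m(\tau)-m(\sigma)}\operatorname{Re}\gamma_s(t)\,dt\Big)^2,
\end{split}
\end{equation}
with sums over the gaps.

\begin{theorem}\label{th:info}
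Under \eqref{het}, for every shell design with limit $F$,
$$
\lim_{N\to\infty}I_N=I(F):=(2\pi)^{-d}\int_{\cZ}\mathcal I_z\,dz.
$$
\end{theorem}

In particular, the limit depends on the design only through $F$, and not on the
number of modes. The proof uses two lemmas, both under the assumptions of the
theorem.

\begin{lemma}\label{lem:rays}
Let $F_0$ be a countable dense subset of $F$ that contains the finite endpoints of
all components of $\bR\setminus F$. For almost every $z$, the function $r$ is not
constant on any interval; every $t$ with $r(t)\in F_0$ lies in $(0,T)$ and has
$r'(t)\ne0$; and these times are dense in $O_z$.
\end{lemma}

\begin{proof}
We have $r'=-\xi\cdot\nabla\sqrt a$, which is non-zero almost everywhere on $\cZ$.
The flow preserves measure, so the first claim follows from Fubini's theorem.

Multiplying $\xi(0)$ by $\lambda>0$ multiplies $r$ by $\lambda$. By Sard's theorem,
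the critical values of $r$, together with $r(0)$ and $r(T)$, form a null subset of
$(0,\infty)$. For almost every $\lambda$, the dilation of this set misses $F_0$.
This proves the second claim.

If $r(t)\in F\setminus F_0$, then $F_0$ accumulates at $r(t)$ from both sides. The
image under $r$ of any interval around $t$ is a non-degenerate interval containing
$r(t)$, and so meets $F_0$.
\end{proof}

Let $V_z\subset L_2(0,T)$ consist of the functions $f$ that vanish after
$\max O_z$ and for which $f/\omega$ is constant on each gap. If $O_z$ is empty, put
$V_z=\{0\}$. Let $\pi=\pi_z$ be the orthogonal projection on $V_z$. Then
\begin{equation}\label{span}
V_z\ \text{ is the closed span of }\{f_\tau:\tau\in O_z\}.
\end{equation}
Indeed, these functions belong to $V_z$. If $f\in V_z$ is orthogonal to them, then
$\int_0^tf\omega$ vanishes on $O_z\cup\{0\}$, so $f=0$ on every gap and almost
everywhere on $O_z$.

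\begin{lemma}\label{lem:proj}
If $Y\approx\kappa$, then $QY\approx\pi\kappa$.
\end{lemma}

\begin{proof}
We exhibit symbols that are annihilated and symbols that are preserved, and show
that together they span a dense subspace.

{\em Step 1: waves that avoid the shells.} Let $\phi$ be a test symbol supported in
$\{t>0,\ r(t)\notin F\}$, and put $\kappa=(\partial_t+b)\phi$. For $\tau\in O_z$ we
have $\int\kappa f_\tau\,dt=\phi(\tau)=0$, so $\pi\kappa=0$. Let
$X=\frac i2B^{-1}\cT(\phi)$. By Lemma \ref{lem:calc}, $PX\approx\kappa$ and $P\Pi X$
is negligible. By \eqref{key}, $QPX=QP\Pi X\approx0$.

{\em Step 2: waves that end on a shell.} Suppose that the ray $z_0$ has
$r(t_0)=\rho\in F$ and $r'(t_0)\ne0$, where $0<t_0<T$. Choose $\delta>0$ and a
neighborhood $\mathcal U$ of $z_0$ with the following properties. The interval
$|t-t_0|\le3\delta$ lies in $(0,T)$. For $z\in\mathcal U$, the derivative $r'$ does
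not vanish on it, and $r=\rho$ at a time $\tau(z)$ with $|\tau(z)-t_0|<\delta$.

Take $\mu_N\in\cR_N$ with $\mu_N/N\to\rho$. Let $\chi=\Pi_{\mu_N}$ if $r'(t_0)>0$,
and $\chi=1-\Pi_{\mu_N}$ otherwise. Thus $\chi$ selects the side from which the
rays arrive. Let $\zeta_2(t)$ be smooth, supported in $|t-t_0|<3\delta$, and equal
to one for $|t-t_0|\le2\delta$. Put $\zeta_1=(1-\zeta_2)\one_{t<t_0}$. For
$\phi\in C_c^\infty([0,T]\times\mathcal U)$, define
$$
\kappa_0=\omega(t)\phi(t',z),\qquad\kappa=\kappa_0\one_{t<\tau(z)},\qquad
Y=(\zeta_1+\zeta_2\chi)\cT(\kappa_0).
$$
Then $\pi\kappa=\kappa$. Also $Y\approx\kappa$: remove from $\kappa_0$ a piece of
small $L_2$ norm near $t=\tau(z)$, and apply Lemma \ref{lem:calc}(4) to the rest.

Since $Y$ vanishes near $t=T$, we have $Y=G^*P^*Y$, and \eqref{key} gives
\begin{equation}\label{defect}
(1-Q)Y=(1-Q)G^*(1-\Pi)P^*Y.
\end{equation}
Up to a negligible operator,
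\begin{equation}\label{PY}
P^*Y=(\zeta_1+\zeta_2\chi)P^*\cT(\kappa_0)
+\zeta_2\big([A,\chi]-2[b,\chi]\partial_t\big)\cT(\kappa_0).
\end{equation}
Indeed, the terms with derivatives of $\zeta_1,\zeta_2$ contain $1-\chi$ before
the crossing, or $\chi$ after it, and Lemma \ref{lem:calc}(4) applies to them.

As $(-\partial_t+b)\kappa_0=0$, we have $B^{-1}P^*\cT(\kappa_0)\approx0$. The
operator $G^*(1-\Pi)(\zeta_1+\zeta_2\chi)B$ is uniformly bounded. So the first term
of \eqref{PY} contributes $o(1)$ to \eqref{defect} in the norm $|\cdot|_N$.

For the second term, the $(j,k)$ matrix entry of $(1-\Pi)[A,\chi]$ vanishes unless
$j\notin K_N$ and $\mu_N$ lies between $|j|$ and $|k|$. In that case $|j-k|>L_N$
and $\min(|j|,|k|)\le N$. Hence this operator is zero under the polynomial
condition of Definition \ref{def:design}, and negligible if
$L_N\ge N^\varepsilon$. The same holds for $(1-\Pi)[b,\chi]$. We conclude that
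$(1-Q)Y\approx0$.

{\em Step 3: density.} Let $\kappa\in L_2$ be orthogonal to all the symbols of
Steps 1 and 2, and put $f=\kappa(\cdot,t',z)$. Since
$\partial_t+b=\omega^{-1}\partial_t\omega$, orthogonality to the first family shows
that, for almost every $(t',z)$, the ratio $f/\omega$ is constant on each component
of $(0,T]\setminus O_z$. The constant is zero on a component containing $T$,
because $\phi(T)$ is then free. Thus $f\in V_z$.

Countably many of the neighborhoods in Step 2 cover all transversal crossings of
the levels in $F_0$. So, for almost every $(t',z)$, the function $f$ is orthogonal
to $f_\tau$ at all these crossing times. By Lemma \ref{lem:rays} and continuity,
this extends to all $\tau\in O_z$. By \eqref{span}, $f=0$.

Now let $Y\approx\kappa$ be arbitrary. Approximate $\kappa$ within $\varepsilon$ by
$\kappa_1+\kappa_2$, where $\kappa_j$ is a finite sum of symbols from Step $j$. Let
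$Y_j\approx\kappa_j$ be the operators constructed there. Then
$\limsup|QY-Y_2|_N\le\varepsilon$ and $\|\pi\kappa-\kappa_2\|_{L_2}\le\varepsilon$.
Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:info}]
Take $\rho_0\ge(\max a/\min a)^{1/2}$. Since $p$ is conserved, $r\le\rho_0$ along
every ray with $\pi_z\ne0$. The operator $Q$ is real, so Lemmas \ref{lem:symb},
\ref{lem:lik} and \ref{lem:proj} show that
\begin{equation}\label{symbR}
\dot R_s\ \text{ has symbol }-\pi\kappa_{s,0},\qquad
R_s\ \text{ has symbol }-\pi\kappa_{s,s}.
\end{equation}
Taking adjoints and using Lemma \ref{lem:proj} again, we find that $\dot\Sigma_s$
has symbol $-\pi(\kappa_{s,0}+\kappa_{s,0}^*)\pi$. By Lemma \ref{lem:calc}(1),
\begin{equation}\label{IHS}
I_N[s]\to(2\pi)^{-d}\int_\cZ
\big\|\pi(\kappa_{s,0}+\kappa_{s,0}^*)\pi\big\|_\HS^2\,dz.
\end{equation}

To evaluate the integrand, use the unitary map $f\mapsto f/\omega$ from $L_2(dt)$ to
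$L_2(dm)$. It turns $\pi$ into averaging over each gap and cutting off after
$\max O_z$. It turns $\kappa_{s,0}$ into the kernel
$\one_{t'<t}\,\gamma_s(t)/m'(t)$. Split the integral of the squared averaged kernel
into three parts. Pairs of times whose later member is in $O_z$ give the first
term of \eqref{Iz}. Pairs with the later member in a gap $(\sigma,\tau)$ and the
earlier one before $\sigma$ give the second. On the square $(\sigma,\tau)^2$ the
averaged kernel is the constant
$$
\frac2{(m(\tau)-m(\sigma))^2}\int_\sigma^\tau
\big(m(t)-m(\sigma)\big)\operatorname{Re}\gamma_s(t)\,dt,
$$
which gives the third.
\end{proof}

\begin{remark}
For $d=1$, constant $a=\theta_1$, $b=-\theta_2/2$ and $F=[0,1]$, there are no gaps.
The formula then gives $\frac12I(F)=\operatorname{diag}(C_0/(3\theta_1),C_0)$ with
$C_0=(e^{\theta_2T}-\theta_2T-1)/(2\theta_2^2)$. These are the constants of
\cite{LL1}, where only the sine modes are present. Sparse designs with the same $F$
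have zero limiting information in that case, so \eqref{het} cannot be omitted from
Theorem \ref{th:info}.
\end{remark}

\begin{theorem}\label{th:lower}
If $K_N\subset\{|k|\le N\}$ is arbitrary and $\#K_N=o(N^{d-1})$, then $I_N\to0$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:symb} and \ref{lem:lik}, it suffices to show that $QY\approx0$
whenever $Y\approx\kappa$. By density we may take $\kappa=(\partial_t+b)\phi$, where
$\phi$ is a test symbol vanishing near $t=0$, and $Y=PX$ with
$X=\frac i2B^{-1}\cT(\phi)$. Then $\|Y\|\le C$ and $QY=QP\Pi X$.

Extend $\phi$ smoothly, with compact support in $0<t<2T$. With a negligible error,
multiply $X$ on the left by the spectral projection of $B$ on $[0,c_0N]$, where
$c_0$ is large. Expand the kernel in a Fourier series in $t\in(0,2T)$. By
integration by parts, the coefficient at a frequency $|\nu|>2c_0N$ is
$O(|\nu|^{-\infty})$. So these terms are negligible, together with their time
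derivatives. What remains of $\Pi X$ has rank at most $CN\,\#K_N$.

Thus $QY$ has bounded norm and lies within Hilbert--Schmidt distance $o(1)$ of an
operator of that rank. Hence $\|QY\|_\HS^2\le CN\,\#K_N+o(1)=o(N^d)$.
\end{proof}

\section{Estimating the Coefficients}

In this section \eqref{het} holds, and $K_N$ is a shell design with limit $F$. The
shells see the phase of a wave only modulo $2\pi$, so estimation requires more than
positive information.

\begin{definition}
The set $F$ is {\em separating} if, for every $s\ne0$, there is a set of rays of
positive measure on each of which
$\int_\sigma^\tau\gamma_s\,dt\notin2\pi i\bZ$ for some $0<\sigma<\tau$ in $O_z$.
\end{definition}

We first estimate the speed crudely, by least squares in the equation of a single
mode. Let $\mu=\max\cR_N$, $g=\cos(\mu x_1)$, $A_i=-\dv(a_i\nabla)$, and
$U_i(t)=(\Pi u(t),A_ig)$. Put $U=(U_1,\dots,U_n)^\top$ and
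$$
\mathcal G=\int_0^TUU^\top dt,\qquad
\tilde\alpha_N=-\mathcal G^{-1}\int_0^TU\,\big(d(v,g)+U_0\,dt\big),
$$
with $\tilde\alpha_N=0$ if $\mathcal G$ is singular. Let $\mathcal L_N$ be the
log-likelihood of the data relative to any fixed parameter value. The estimator
$\hat\theta_N$ is a maximizer of
\begin{equation}\label{est}
\mathcal L_N(\alpha',\beta')-N^{5/4}|\alpha'-\tilde\alpha_N|,\qquad
(\alpha',\beta')\in\Theta\cap N^{-d-2}\bZ^{n+n'}.
\end{equation}
It depends only on the modes in $K_N$.

\begin{theorem}\label{th:est}
If $F$ is separating, then $I(F)$ is positive definite and
$$
D_N(\hat\theta_N-\theta)=I(F)^{-1}Z_N+o_\bP(1)\to\mathcal N\big(0,I(F)^{-1}\big)
$$
in distribution.
\end{theorem}

\begin{proof}
If $I(F)[s]=0$, the first two terms of \eqref{Iz} show that
$\int_\sigma^\tau\gamma_s=0$ for almost every $z$ and all $0<\sigma<\tau$ in $O_z$.
Hence $s=0$.

{\em Step 1: $N(\tilde\alpha_N-\alpha)=O_\bP(1)$.} Since $F\ne\{0\}$, we have
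$\mu\asymp N$. The functions $(1-\Pi)A_ig$ are $O(N^{-\infty})$ in every Sobolev
norm, and
$$
d(v,g)+U_0\,dt=-\alpha\cdot U\,dt+(g,dW)-2(v,bg)\,dt-(u,(1-\Pi)Ag)\,dt.
$$
As $\bE U_i^2\le CN^2$ and $\bE(v,bg)^2\le C$, it suffices to prove that
$\|\mathcal G^{-1}\|=O_\bP(N^{-2})$.

For a unit vector $e\in\bR^n$, put $f=N^{-1}\Pi\sum e_iA_ig$ and $y=S(t)f$. Then
$N^{-1}e\cdot U(t)=\int_0^t(y(t-t'),dW(t'))$. By the linear independence of the
$a_i$, we have $\|f\|_{-1}\asymp1$ and $\|f\|_{-2}\le C/N$, uniformly in $e$. The
energy inequality gives $\|y\|_0^2+\|B^{-1}y'\|_0^2\asymp1$ and $\|y\|_{-1}\le C/N$.
Consequently $(B^{-2}y',y)=O(1/N)$ and
$$
\frac d{dt}(B^{-2}y',y)=\|B^{-1}y'\|_0^2-\|y\|_0^2+O(1/N).
$$
Integrating, we get $\int_0^t\|y\|_0^2\ge ct-C/N$.

Divide $[0,T]$ into $n$ equal intervals. Given the noise before one of them, the
restriction of $N^{-1}e\cdot U$ to it is a Gaussian element $X$ of $L_2$ whose
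covariance has trace at least $c$. Whatever its mean, diagonalizing the covariance
gives $\bE e^{-\lambda\|X\|^2}\le(1+2c\lambda)^{-1/2}$. Conditioning successively,
with $\lambda=\varepsilon^{-2}$, we obtain
$\bP(\mathcal G[e]\le4\varepsilon^2N^2)\le C\varepsilon^n$.

If $\tr\mathcal G\le M^2N^2$, the function $e\mapsto N^{-1}\mathcal G[e]^{1/2}$ is
$M$-Lipschitz. An $\varepsilon/M$-net of the unit sphere therefore gives
$$
\bP\Big(\min_{|e|=1}\mathcal G[e]\le\varepsilon^2N^2\Big)
\le CM^{-2}+CM^{n-1}\varepsilon.
$$
Take $M$ large and then $\varepsilon$ small.

{\em Step 2: for every $s_0$ there is $c>0$ such that}
\begin{equation}\label{sep}
\cK_N(s)\ge cN^d|s|^2,\qquad|s|\le s_0.
\end{equation}
For small $|s|$ this follows from \eqref{KL} and $I(F)>0$. For the other values, by
\eqref{KL} and the Lipschitz bound in \eqref{bounds}, it suffices to show that
$|\Sigma_s-Q|_N$ has a positive limit for each $s\ne0$. By \eqref{symbR} and Lemmas
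\ref{lem:calc} and \ref{lem:proj}, the operator $\Sigma_s-Q$ has symbol
$$
\pi\big((1-\kappa_{s,s})(1-\kappa_{s,s})^*-1\big)\pi.
$$
If this vanishes at $z$, then $(1-\kappa_{s,s})^*$ preserves inner products on
$V_z$. Direct integration gives
$$
\big((1-\kappa_{s,s})^*f_\tau\big)(t)
=\exp\Big(-\int_t^\tau(b+\bar\gamma_s)\Big)\one_{t<\tau}.
$$
For $0<\sigma<\tau$ in $O_z$, the ratio
$\langle f_\tau,f_\sigma\rangle/\langle f_\sigma,f_\sigma\rangle$ equals
$\exp(-\int_\sigma^\tau b)$. For the images it equals
$\exp(-\int_\sigma^\tau(b+\bar\gamma_s))$. Hence
$\int_\sigma^\tau\gamma_s\in2\pi i\bZ$. As $F$ is separating, the symbol is non-zero
on a set of positive measure.

{\em Step 3: the maximizer.} Write $\hat\theta_N=\theta_{\hat s}$ and
$\tilde s=N(\tilde\alpha_N-\alpha)$. Then $\hat s$ maximizes
$\ell_N(s)-N^{1/4}|s_1-\tilde s|$ over a grid with polynomially many points and mesh
at most $N^{-d-1}$. At the grid point nearest to zero, $\ell_N=o_\bP(1)$. Since
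$\bE e^{\ell_N(s)}=1$, the maximum of $\ell_N$ over the grid is $O_\bP(\log N)$.
Therefore $|\hat s_1-\tilde s|\le|\tilde s|+o_\bP(1)$. By Step 1 and the boundedness
of $\Theta$, we get $\hat s=O_\bP(1)$.

The moment bounds of Lemma \ref{lem:lik} and a union bound show that, with
probability tending to one, $|e_N(s)|\le N^{3d/4}|s|^2$ at all grid points with
$|s|\le s_0$. Also, for every grid point $s'$,
\begin{equation}\label{compare}
\ell_N(\hat s)\ge\ell_N(s')-N^{1/4}|\hat s-s'|.
\end{equation}
Put $\hat h=N^{d/2}\hat s=D_N(\hat\theta_N-\theta)$, and take $s'$ nearest to zero.
On $\{|\hat s|\le s_0\}$, formulas \eqref{LAN} and \eqref{sep} give
$c|\hat h|^2\le(|Z_N|+1)|\hat h|+o_\bP(1)$. As $s_0$ is arbitrary,
$\hat h=O_\bP(1)$. Finally, take $s'$ nearest to $N^{-d/2}I(F)^{-1}Z_N$. Then
\eqref{LAN}, \eqref{KL} and \eqref{compare} give
$I(F)[\hat h-I(F)^{-1}Z_N]=o_\bP(1)$.
\end{proof}

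\begin{proof}[Proof of Theorem \ref{th:main}]
The set $[0,1]$ is separating. Indeed, for $s\ne0$, the function $\gamma_s$ is
non-zero on an open subset of $\{|\xi|<1\}$, and its integrals over short pieces of
rays there are small and non-zero. Lemma \ref{lem:lik} and Theorems \ref{th:info}
and \ref{th:est} now give the first assertion, with $I_*=I([0,1])$.

(a) Let $F_j'=\{l2^{-j}:1\le l<2^j\}$ and $F_j=F_j'\cup2^{-1/2}F_j'$. Take
$\cR_N=\{\lfloor\rho N\rfloor:\rho\in F_j\}$ and a constant $L_N$. This design has
$O(N^{d-1})$ modes. By Lemma \ref{lem:rays}, for almost every ray, the times with
$r(t)\in\bigcup_jF_j'$ are dense in $\{r\le1\}$. By \eqref{span}, the projections
$\pi_z$ for $F_j$ increase to the projection for $[0,1]$. So \eqref{IHS} gives
$I(F_j)\uparrow I_*$.

To check separation, let $\mathcal V_j$ be the space of $s$ such that
$\int_\sigma^\tau\gamma_s=0$ for almost every ray and all $0<\sigma<\tau$ with
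$r(\sigma),r(\tau)\in F_j'$. These spaces decrease. If $s$ lies in all of them, then
$\gamma_s=0$ on $\{|\xi|<1\}$ by the density just noted, and $s=0$. Hence
$\mathcal V_j=\{0\}$ for large $j$.

Suppose that $s$ violates the separation condition for $F_j$. Let
$0<\sigma<\tau$ satisfy $r(\sigma),r(\tau)\in F_j'$ on the ray from $(x,\xi)$. At the
same times, the ray from $(x,\xi/\sqrt2)$ is also in $F_j$. For almost every
$(x,\xi)$, both integrals $\int_\sigma^\tau\gamma_s$ lie in $2\pi i\bZ$. One imaginary
part is $\sqrt2$ times the other, so both integrals vanish. Thus
$s\in\mathcal V_j$. It follows that $F_j$ is separating for large $j$, and Theorem
\ref{th:est} applies.

It remains to choose $j$ uniformly. Transversal crossing times depend continuously
on $(\theta,z)$. By \eqref{Iz} and dominated convergence, $I(F_j)$ and $I_*$ are
continuous in $\theta$. The condition $\mathcal V_j=\{0\}$ is witnessed by finitely
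many pairs of transversal crossings, and so is open in $\theta$. The sets of
$\theta$ where $\mathcal V_j=\{0\}$ and $I(F_j)>(1-\varepsilon)I_*$ therefore form an
increasing open cover of any compact set on which \eqref{het} holds. One of them
contains that set.

(b) Take $L_N$ constant in the polynomial case, and
$L_N=\lceil N^{\varepsilon/2}\rceil$ otherwise. Let $\cR_N$ consist of nearly equally
spaced integers in $[1,N-L_N]$, with $\#\cR_N\to\infty$ and $\#\cR_N\,L_N=o(M_N)$.
This design has limit $[0,1]$, so Theorem \ref{th:est} gives $I=I_*$.

The left side of \eqref{reconstr} is $\|\Pi_N\partial_tG(1-Q)\|_\HS^2$, and the sum
on the right is $\|\Pi_N\partial_tG\|_\HS^2$. By Lemma \ref{lem:symb}, the operator
$2\Pi_N\partial_tG$ has the non-zero symbol
$\kappa(t,t')=\one_{t\in O_z}f_t(t')$. By \eqref{span}, $\kappa(1-\pi)=0$. Lemma
\ref{lem:proj}, applied to the adjoint, gives \eqref{reconstr}.

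(c) By Theorem \ref{th:lower} and \eqref{KL}, $\cK_N(N^{-d/2}h)\to0$. Apply
Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:string}]
Consider first the same equation on the circle, with $L_N=L$ and $\cR_N=\{N-L\}$,
so that $F=\{1\}$. Here $\gamma_s=-s_2/2+is_1p/(2\theta_1)$ is constant along each
ray, and $r=p/\sqrt{a(x)}$. Let $x_0$ be a maximum point of $a$; it is isolated. A
ray that passes $x_0$ near time $T/2$, with $p$ slightly below $\sqrt{a(x_0)}$, meets
$r=1$ just before and just after $x_0$. For any $s\ne0$, this gives an open set of
rays with $0<|\int_\sigma^\tau\gamma_s|<2\pi$. Hence $F$ is separating.

The problem on $(0,\pi)$ is the restriction of the periodic one to odd functions.
The reflection $\mathcal Mf(x)=f(-x)$ commutes with $B$, $G_s$, $\dot P_s$, $\Pi$ and
$Q$. So Lemma \ref{lem:lik} holds for the restricted operators. If $X$ commutes with
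$\mathcal M$, its restriction has squared Hilbert--Schmidt norm
$\frac12\|X\|_\HS^2-\frac12\langle\mathcal MX,X\rangle_\HS$.

When $X$ has a symbol, the last product is $o(N)$. It suffices to check this for
$X=\cT(\kappa)+\overline{\cT(\kappa)}$ with a test symbol $\kappa$. The cross terms
are handled as in Lemma \ref{lem:calc}. The others are time integrals of
$$
\frac1{2\pi}\sum_k\int\kappa(t,t',-x,k/N)\,
\overline{\kappa(t,t',x,k/N)}\,e^{-2ikx}\,dx
$$
and of its conjugate. This sum is $O(N^{-\infty})$, since $|k|\asymp N$ in every
non-zero term.

Thus the limits of $I_N$ and of $|\Sigma_s-Q|_N^2$ are halved. The proof of Theorem
\ref{th:est} now applies with $g=\sin\mu x$, and gives the limiting covariance
$2I(\{1\})^{-1}$.
\end{proof}

\begin{remark}
For smooth coefficients that are not trigonometric polynomials, Theorem
\ref{th:main} leaves a factor $N^\varepsilon$ between the sufficient and the
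necessary number of modes. We do not know whether it can be removed.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BLR} C.~Bardos, G.~Lebeau, and J.~Rauch.
Sharp sufficient conditions for the observation, control, and stabilization of
waves from the boundary. {\em SIAM J. Control Optim.}, 30:1024--1065, 1992.

\bibitem{Bo} V.~I. Bogachev.
{\em Gaussian measures}. American Mathematical Society, 1998.

\bibitem{C} I.~Cialenco.
Statistical inference for SPDEs: an overview.
{\em Stat. Inference Stoch. Process.}, 21:309--329, 2018.

\bibitem{DF} C.~Draeger and M.~Fink.
One-channel time reversal of elastic waves in a chaotic 2D-silicon cavity.
{\em Phys. Rev. Lett.}, 79:407--410, 1997.

\bibitem{HR} M.~Huebner and B.~L. Rozovskii.
On asymptotic properties of maximum likelihood estimators for parabolic
stochastic PDE's. {\em Probab. Theory Related Fields}, 103:143--163, 1995.

\bibitem{Ja} J.~Jan\'ak.
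Parameter estimation for stochastic wave equation based on observation window.
arXiv:1806.07743, 2018.

\bibitem{LL1} W.~Liu and S.~V. Lototsky.
Estimating speed and damping in the stochastic wave equation.
arXiv:0810.0046, 2008.

\bibitem{LL2} W.~Liu and S.~V. Lototsky.
Parameter estimation in diagonalizable stochastic hyperbolic equations.
arXiv:0906.4353, 2009.

\bibitem{LR} S.~V. Lototsky and B.~L. Rozovskii.
Spectral asymptotics of some functionals arising in statistical inference for
SPDEs. {\em Stochastic Process. Appl.}, 79:69--94, 1999.

\bibitem{PR} G.~Pasemann and M.~Rei\ss.
Information bounds for inference in stochastic evolution equations observed under
noise. arXiv:2505.14051, 2025.

\bibitem{RT} J.~Rauch and M.~Taylor.
Exponential decay of solutions to hyperbolic equations in bounded domains.
{\em Indiana Univ. Math. J.}, 24:79--86, 1974.

\bibitem{Sh} M.~A. Shubin.
{\em Pseudodifferential operators and spectral theory, 2nd Ed.} Springer, 2001.

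\bibitem{TZ} A.~Tiepner and E.~Ziebell.
Parameter estimation in hyperbolic linear SPDEs from multiple measurements.
arXiv:2407.13461, 2024.

\bibitem{vdV} A.~W. van der Vaart.
{\em Asymptotic statistics}. Cambridge University Press, 1998.

\bibitem{Zi} E.~Ziebell.
Non-parametric estimation for the stochastic wave equation.
arXiv:2404.18823, 2024.

\bibitem{Zw} M.~Zworski.
{\em Semiclassical analysis}. American Mathematical Society, 2012.

\end{thebibliography}

\section*{Appendix}

The first theorem collects Seeley's theorem on powers of elliptic operators
\cite[Chapter II]{Sh}, and the semiclassical symbol calculus, Egorov's theorem and
the functional calculus \cite[Chapters 4, 5, 11, 14, 15]{Zw}, with small parameter
$1/N$.

\begin{thmA}[Semiclassical Calculus]
The operator $B$ is a classical pseudodifferential operator of order one, with
principal symbol $p$, and depends smoothly on $\alpha$. Let
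$q,q'\in C_c^\infty(\cZ)$.
\begin{enumerate}
\item $\|\Op(q)\|\le C$ and $(2\pi/N)^d\|\Op(q)\|_\HS^2\to\int|q|^2dz$.
\item Let $E$ be a classical pseudodifferential operator of order $l$ with principal
symbol $e$. Each of
\begin{gather*}
\Op(q)^*,\quad\Op(q)\Op(q'),\quad N^{-l}E\Op(q),\\
N^{-l}\Op(q)E,\quad e^{itB}\Op(q)e^{-itB}
\end{gather*}
equals $\Op(q_0+q_N/N)$ up to a negligible operator. Here $q_0$ is, respectively,
$\bar q$, $qq'$, $eq$, $eq$, $q\circ\Phi_t$. The functions $q_N$ are bounded in
$C^\infty$ and supported in $\supp q$, or in $\Phi_{-t}(\supp q)$ in the last case.
\item Let $\psi_1,\psi_2\in C_c^\infty(\bR)$ be constant near zero, let $f$ be a
smooth function, and let $B_1,B_2\in\{B,\Lambda\}$ have principal symbols $p_1,p_2$.
Then $\|[f,\psi_1(B_1/N)]\|\le C/N$. If $\psi_2(p_2)=1$ near the support of
$\psi_1(p_1)$, then $\psi_1(B_1/N)\,f\,(1-\psi_2(B_2/N))$ is negligible.
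\end{enumerate}
The estimates are uniform for $t$, the symbols and the operators in bounded sets,
and for $\alpha$ in compact sets on which $a>0$.
\end{thmA}

The second theorem consists of the moment bounds for the second Wiener chaos and the
Feldman--H\'ajek density formula \cite[Chapters 5, 6]{Bo}, together with a special
case of Lyapunov's central limit theorem.

\begin{thmB}[Gaussian Quadratic Forms]
Let $\eta$ be a centered Gaussian process, linearly indexed by a separable Hilbert
space, with identity covariance. For a symmetric Hilbert--Schmidt operator $X$ with
eigenvalues $x_i$ and orthonormal eigenvectors $e_i$, put
$J(X)=\sum_ix_i(\eta(e_i)^2-1)$.
\begin{enumerate}
\item $J$ is linear, $\bE J(X)^2=2\|X\|_\HS^2$, and
$\bE|J(X)|^j\le C_j\|X\|_\HS^j$ for all $j\ge1$.
\item If $\|X_N\|\to0$ and $2\|X_N\|_\HS^2\to\sigma^2$, then
$J(X_N)\to\mathcal N(0,\sigma^2)$ in distribution.
\item If $\Sigma\ge c>0$ and $\Sigma-1$ is Hilbert--Schmidt, then the centered
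Gaussian law with covariance $\Sigma$ is equivalent to the law of $\eta$, with
log-density $\frac12J(1-\Sigma^{-1})-\frac12\tr(\log\Sigma+\Sigma^{-1}-1)$.
\end{enumerate}
\end{thmB}

\end{document}
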